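# The cost of controlling an unknown gate up to a phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiribella and Ebler showed that, with one use of an unknown $d$-dimensional gate $U$, no quantum network approximates the controlled-$U$ gate better than classical control, which has fidelity $1/2$. We ask how far this value can be improved when the network has $N$ uses and may attach any $U$-dependent phase to the gate. Performance is the channel fidelity of a deterministic network, averaged over the Haar measure. For causal networks that use only $U$, we prove that $\Theta(d)$ uses are necessary and sufficient for any fixed fidelity strictly between $1/2$ and $1$. For $N=o(d)$, an explicit network maximizes the root mean square coherence of the control within this class, to leading order. When $U^\dagger$ is also available, error $\epsilon\le 1/4$ costs $\Theta(\sqrt{d/\epsilon})$ uses, uniformly in $d$ and $\epsilon$. The lower bound in this second result holds also for networks with indefinite causal order, and gives a quantitative form of the topological obstruction to controlization.

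## 1. Introduction

Many quantum protocols call a gate as a subroutine without knowing what it does. Such protocols are described by quantum networks, in which the calls may have a definite [1] or an indefinite [2, 3] causal order. A basic task, needed for example in phase estimation [4], is *controlization*: turning an unknown gate $U$ into
$$\mathtt{ctrl}(U)=I\otimes|0\rangle\langle0|+U\otimes|1\rangle\langle1| .$$
Chiribella and Ebler [5] optimized this task by semidefinite programming. For one use of a Haar-random gate they found that the best fidelity is $1/2$, the value obtained by simply measuring the control qubit.

This ceiling comes from the global phase of $U$, which affects the target but is invisible to the network. It persists under indefinite causal order [6]. One may therefore ask only for $\mathtt{ctrl}(e^{i\alpha(U)}U)$, with a function $\alpha$ chosen by the designer of the network. Araújo, Feix, Costa and Brukner [7] proved that one use does not achieve this exactly. Gavorová, Seidel and Touati [8] proved by a topological argument that no number of uses of $U$ and $U^\dagger$ achieves it for every $U$, even approximately. Targets with a fixed phase function are also considered in Ref. [6].

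The topological argument guarantees that some gates are bad, but does not say how many. On average the task is possible: one can learn the gate with $O(d^2)$ uses at fixed accuracy [9] and then choose a phase. The remaining question is how many uses are really needed.

In this paper we answer the question up to constant factors in two settings. For causal networks that use only $U$, every fixed average fidelity strictly between $1/2$ and $1$ costs $\Theta(d)$ uses. For networks that also use $U^\dagger$, whether causal or not, average error $\epsilon\le1/4$ costs $\Theta(\sqrt{d/\epsilon})$ uses. The main contributions are the two lower bounds, which hold for all choices of $\alpha$, including discontinuous ones. We know of no earlier lower bounds of this kind.

Two related results concern different tasks. If the phase may be *random*, rather than a function of $U$, one use suffices [10, 11]. Tang and Wright [12] separated forward from inverse access for amplitude estimation, using diagonal gates.

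Our forward bound regards the state of the network as a function on the unitary group, as in the purified-oracle methods of Refs. [13, 14]. The approximation in Ref. [14] has error of order $N^2/d$, so we use instead an exact identity for operators of Jucys–Murphy type [15]. The $\sqrt d$ bound at constant error is a standard concentration argument (compare Ref. [16]). The dependence on $\epsilon$ combines the winding numbers of Ref. [8] with the idea of counting vortices by a Jacobian, familiar from Ginzburg–Landau theory [17].

Section 2 defines the problem and reduces it to the study of one complex function. Section 3 treats causal networks with forward uses. Section 4 treats inverse uses and non-causal networks, and Section 5 concludes. The longer proofs are in the appendices.

## 2. The controlization problem

Throughout, $d\ge2$, $N\ge1$, and $\mathbb E$ is the average over the Haar measure on $\mathsf U(d)$ and over any other random variables present.

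### 2.1 Networks with $N$ uses of a gate

A *network* has $N$ slots of dimension $d$. It is described by a positive operator whose link product with any $N$ channels is a channel on a $d$-dimensional target $T$ and a control qubit $C$ [1, 3, 5]. No postselection is allowed. Diagonalizing the positive operator gives a multilinear map
$$(U_1,\dots,U_N)\longmapsto W(U_1,\dots,U_N):\ TC\to TCE ,\tag{1}$$
where $E$ is an environment. For unitary arguments, $W$ is an isometry that dilates the output channel.

Each slot has a type, fixed in advance, and receives $U$, $U^\dagger$, $U^T$ or $\overline U$ accordingly. We write $W_U$ for the resulting isometry. A slot of type $U$ is a *forward use*.

A network is *causal* if it is an ordinary circuit. For a causal network with forward uses one can take [1]
$$W_U=V_N\,U_A\,V_{N-1}\cdots V_1\,U_A\,V_0 ,\tag{2}$$
where the $V_t$ are fixed isometries and $U_A$ acts on a $d$-dimensional query register $A$.

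### 2.2 Phase conventions

A *phase convention* is a measurable function $\varphi:\mathsf U(d)\to\mathbb C$ with $|\varphi|=1$. Let $F(U)$ be the channel fidelity between the output of the network and $\mathtt{ctrl}(\overline{\varphi(U)}\,U)$, that is, the overlap of their normalized Choi states. The figure of merit is $F=\mathbb E\,F(U)$.

Ref. [5] treats $N=1$ and $\varphi=1$. Another example is the *standard convention* $\varphi=z/|z|$, where $z:=\langle0|U|0\rangle$. It makes the first entry of the gate positive.

We take the supremum of $F$ over all conventions and over three classes of $N$-slot networks:

- $F_N^{\to}$: causal networks with forward uses;
- $F_N^{\leftrightarrow}$: causal networks with slots of type $U$ and $U^\dagger$;
- $F_N^{*}$: all networks, causal or not, with slots of all four types.

Clearly $F_N^{\to}\le F_N^{\leftrightarrow}\le F_N^*$. For each fixed convention, the optimization is a semidefinite program of the kind studied in Ref. [5]. Here we need bounds on all these programs at once.

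### 2.3 The coherence of a network

Let $|\Phi\rangle=d^{-1/2}\sum_a|a\rangle|a\rangle$ be a state of $T$ and a reference system. Define the environment vectors
$$a_0(U)=\langle\Phi,0|W_U|\Phi,0\rangle,\qquad a_1(U)=\langle\Phi,1|U_T^\dagger W_U|\Phi,1\rangle ,\tag{3}$$
both of norm at most $1$. The *coherence* of the network is
$$c(U):=\langle a_1(U)|a_0(U)\rangle .\tag{4}$$
We say that a function $g$ has *charge* $q$ if $g(\zeta U)=\zeta^qg(U)$ whenever $|\zeta|=1$.

**Proposition 1.** *The coherence has charge $1$, and*
$$F(U)\le\tfrac12\left(1+\mathrm{Re}\,\overline\varphi c\right)\le\tfrac12(1+|c|).\tag{5}$$
*The first inequality is an equality when $a_0$ and $a_1$ are unit vectors.*

**Proof.** By multilinearity, $W_U$ has some charge $q$. Then $a_0$ has charge $q$ and $a_1$ has charge $q-1$. Projecting the dilated Choi state onto that of the target gives $F(U)=|a_0+\varphi a_1|^2/4$. Expanding the square gives Eq. (5). ∎

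In particular $\mathbb E\,c=0$, which recovers the ceiling $F\le1/2$ for $\varphi=1$.

### 2.4 Two-branch networks

Our constructions use the following variant of Kitaev's controlled-swap circuit [4].

**Proposition 2.** *Suppose that a unit vector $b_0(U)$ is prepared by a circuit with $N$ slots, the first of type $U$. Suppose that a unit vector $b_1(U)$ in the same space is prepared by a circuit using only the last $N-1$ of these slots. Then there is a causal network with the same $N$ slots for which $a_0=b_0$ and $a_1=b_1$.*

**Proof.** Apply the fixed gates of the first or second circuit, conditionally on the control qubit. When the control is $1$, also swap the target with the query register before and after the first slot. The resulting isometry is $I\otimes|0\rangle\langle0|\otimes b_0+U\otimes|1\rangle\langle1|\otimes b_1$. ∎

## 3. Causal networks with forward uses

### 3.1 A network that beats classical control

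Let $u=U|0\rangle$. The branch with control $0$ can prepare $N$ copies of $u$, and the branch with control $1$ can prepare $N-1$. To hide the missing copy, we add one particle in the state $|0\rangle$. In the occupation-number basis of the symmetric subspaces, this is the Susskind–Glogower isometry [18]
$$\Sigma\,|n_0,n_1,\dots,n_{d-1}\rangle=|n_0+1,n_1,\dots,n_{d-1}\rangle .$$
We apply Proposition 2 with
$$b_0=u^{\otimes N},\qquad b_1=\Sigma\,u^{\otimes(N-1)} .\tag{6}$$

**Proposition 3.** *With the standard convention, the network (6) satisfies*
$$\mathbb E|c|^2\ge\frac N{d+2N},\qquad F\ge\frac12+\frac{\sqrt\pi}4\sqrt{\frac N{d+2N}},\qquad 1-F\le\frac d{2N}\ln\Big(1+\frac Nd\Big).\tag{7}$$

The proof is in Appendix B. Thus one use already beats classical control, and a large multiple of $d$ uses gives fidelity close to $1$.

### 3.2 The converse bound

The network (6) is parallel and probes only one column of $U$. The next theorem shows that, for $N\ll d$, neither adaptivity nor another convention does substantially better.

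**Theorem 1.** *Let $3N<d$. Every causal network with $N$ forward uses satisfies*
$$\sqrt{\mathbb E|c|^2}\ \le\ \Big(1+\sqrt{3/d}\Big)\sqrt{\frac N{d-3N}} .\tag{8}$$
*Consequently, $2F_N^{\to}-1$ is bounded by the same quantity.*

The proof is in Appendix C. Its idea is that a phase convention involves the complex conjugates of the entries of $U$, whereas the state of the network is a polynomial in the entries themselves. We show that each use cancels at most a fraction of about $1/d$ of this antiholomorphic dependence.

**Corollary 1.** *For causal networks with forward uses, the following hold.*

1. *Every fixed fidelity $F\in(1/2,1)$ costs $\Theta(d)$ uses. In particular, it requires $N\ge(2F-1)^2d/7$.*
2. *If $d\to\infty$ and $N=o(d)$, the largest root mean square coherence is $(1+o(1))\sqrt{N/d}$, and*
$$\Big(\frac{\sqrt\pi}4-o(1)\Big)\sqrt{\frac Nd}\ \le\ F_N^{\to}-\frac12\ \le\ \Big(\frac12+o(1)\Big)\sqrt{\frac Nd}.\tag{9}$$

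**Proof.** The lower bound in item 1 is trivial if $3N\ge d$. Otherwise $d\ge4$, and Theorem 1 gives $(2F-1)^2\le4N/(d-3N)$, which implies it. The last inequality in Eq. (7) shows that $O(d)$ uses suffice. Item 2 follows by comparing Eqs. (7) and (8). ∎

These bounds also cover circuits with quantum control of causal order, such as the quantum switch. On identical unitary inputs, such circuits can be simulated causally with the same number of uses [19].

## 4. Inverse uses and non-causal networks

### 4.1 A network based on amplitude amplification

With one use, the network (6) has coherence $z=\langle0|U|0\rangle$, typically of size $1/\sqrt d$. Access to $U^\dagger$ lets us amplify this amplitude. We place half of the amplification circuit in each branch.

**Proposition 4.** *One has*
$$1-F_N^{\leftrightarrow}\le\frac{\pi^2d}{4(N+1)^2}.\tag{10}$$
*If $2N-1\le\sqrt d$, one also has $F_N^{\leftrightarrow}\ge\frac12+\frac{2N-1}{8\pi\sqrt d}$.*

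The proof is in Appendix D.

### 4.2 The converse bound

Both estimates are optimal up to constants in their respective regimes, even in the largest class of networks.

**Theorem 2.** *For all $d\ge2$ and $N\ge1$,*
$$F_N^*\le\frac12+\frac{2N+1}{2\sqrt d}\qquad\text{and}\qquad 1-F_N^*\ge\frac{d}{400\,(d+12N^2)} .\tag{11}$$

The proof is in Appendix E. For the second bound, we follow the phase of $c$ along a random loop that rotates about half of the Hilbert space. Since $c$ has charge $1$, its average winding number is about $1/2$. If $|c|$ is close to $1$, the winding number must then vary from one loop to another. Hence a random cylinder joining two independent loops often crosses a region where $|c|$ is small. Such a region has diameter at least of order $\sqrt d/N$ on the cylinder, which accounts for the error $d/N^2$.

**Corollary 2.** *Let $0<\epsilon\le1/4$. The least $N\ge1$ for which fidelity $1-\epsilon$ is achievable satisfies*
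$$\frac1{170}\sqrt{\frac d\epsilon}\ \le\ N\ \le\ \frac\pi2\sqrt{\frac d\epsilon}.\tag{12}$$
*This holds both for causal networks using $U,U^\dagger$ and for arbitrary networks using $U,U^\dagger,U^T,\overline U$.*

**Proof.** The upper bound follows from Eq. (10). For $\epsilon\le1/800$, the second bound in Eq. (11) gives $N^2\ge d/(9600\,\epsilon)$. For $\epsilon>1/800$, the first gives $3N\ge2N+1\ge\sqrt d/2$. Each implies the lower bound in its range. ∎

Thus, once the inverse is available, indefinite causal order and charge conjugation save at most a constant factor.

A causal network can implement the channel of $U^\dagger$ exactly and deterministically with $O(d^2)$ forward uses [20]. It follows that, at fixed $d$, the forward error $1-F_N^{\to}$ is also of order $1/N^2$.

## 5. Conclusions

Once the target is defined up to a phase, the fidelity $1/2$ found in Ref. [5] can be raised to any value below $1$. For causal networks, the price at fixed average fidelity is of order $d$ forward uses, or of order $\sqrt d$ uses when the dynamics can be reversed. In the second case, the topological obstruction costs an average error of order $\min\{1,d/N^2\}$, with or without a definite causal order.

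Three questions about forward uses remain open. The constants in Eq. (9) differ by the factor $2/\sqrt\pi\approx1.13$. We have not determined the joint dependence of the cost on $d$ and $\epsilon$. Finally, Theorem 1 uses the time order of the slots. For general non-causal networks with only forward uses, our results leave the cost at fixed fidelity between $\Omega(\sqrt d)$ and $O(d)$.

## Appendix A. Functions on the unitary group

We consider functions on $\mathsf U(d)$ with values in finite-dimensional Hilbert spaces. We write $\langle g,h\rangle=\mathbb E\langle g(U)|h(U)\rangle$ and $\|g\|^2=\langle g,g\rangle$. For matrices, $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are the operator and Hilbert–Schmidt norms.

For anti-Hermitian $X$, set $D_Xg(U)=\frac{\mathrm d}{\mathrm ds}g(Ue^{sX})|_{s=0}$, and extend complex-linearly in $X$. Then $D_X$ obeys the product rule, and
$$D_XU=UX,\qquad D_XU^\dagger=-XU^\dagger,\qquad D_X^\dagger=D_{X^\dagger}.\tag{A1}$$
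The last identity holds on smooth functions, by invariance of the Haar measure.

Write $D_{ab}=D_{|a\rangle\langle b|}$. The Casimir operator $\Delta=\sum_{a,b}D_{ab}^\dagger D_{ab}$ acts on the matrix elements of the irreducible representation with highest weight $\lambda_1\ge\dots\ge\lambda_d$ as the scalar
$$\sum_i\lambda_i^2+\sum_{i<j}(\lambda_i-\lambda_j).\tag{A2}$$
This scalar is at least $d$ for $\lambda\ne0$. Indeed, if $\lambda$ is constant, the first sum is at least $d$. Otherwise the two sums are at least $1$ and $d-1$.

Finally, $x=|\langle0|U|0\rangle|^2$ has density $(d-1)(1-x)^{d-2}\le d$ on $[0,1]$, and moments
$$\mathbb E\,x^s=\frac{\Gamma(1+s)\,\Gamma(d)}{\Gamma(d+s)}.\tag{A3}$$

## Appendix B. Proof of Proposition 3

The amplitude of $u^{\otimes N}$ on $|n_0+1,n_1,\dots\rangle$ is $z\sqrt{N/(n_0+1)}$ times the amplitude of $u^{\otimes(N-1)}$ on $|n_0,n_1,\dots\rangle$. Therefore
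$$c=z\sum_{n=0}^{N-1}\binom{N-1}n x^n(1-x)^{N-1-n}\sqrt{\frac N{n+1}} .$$
The phase of $c$ is that of $z$, so $F=(1+\mathbb E|c|)/2$. Jensen's inequality gives
$$|c|^2\ge\frac{Nx}{1+(N-1)x}\ge\frac{Nx}{1+Nx}.$$

Let $s\in\{1/2,1\}$. Under the distribution of $x$ reweighted by $x^s$, the mean of $x$ is $(1+s)/(d+s)\le2/d$. A second application of Jensen's inequality gives
$$\mathbb E|c|^{2s}\ge N^s\,(\mathbb E\,x^s)\,(1+2N/d)^{-s}.$$
Now $\mathbb E\,x=1/d$. Also $\mathbb E\sqrt x\ge\sqrt\pi/(2\sqrt d)$, because $\Gamma(d+\frac12)\le\sqrt d\,\Gamma(d)$. This proves the first two bounds.

For the third, use $1-|c|\le1-|c|^2\le1/(1+Nx)$. This function decreases in $x$, and the density of $x$ is at most $d$. Hence
$$2(1-F)\le\int_0^{1/d}\frac{d}{1+Nx}\,\mathrm dx=\frac dN\ln\Big(1+\frac Nd\Big).\qquad∎$$

## Appendix C. Proof of Theorem 1

In this appendix, *polynomial of degree $n$* means a homogeneous polynomial in the entries of $U$, with no complex conjugates. Let $P$ be the orthogonal projector onto the closed span of all polynomials. It acts componentwise, preserves charge, and commutes with every $U$-independent linear map on the space of values. It annihilates functions of negative charge.

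For a $d$-dimensional register $A$, multiplication by $U_A$ is a unitary operator that maps polynomials to polynomials. Hence
$$Q_A:=U_A^\dagger PU_A-P\tag{C1}$$
is a projector orthogonal to $P$, and it preserves charge. We also use the symmetric operator
$$J_A:=\sum_{a,b}|a\rangle\langle b|_A\,D_{ba},$$
which preserves the polynomials of each degree.

**Lemma 1.** *If $h$ has a definite charge and $Q_Ah=h$, then $J_Ah=-d\,h$.*

**Proof.** We have $h=U_A^\dagger g$ for a polynomial $g$, and $Ph=0$. On polynomials, $D_{ba}=\sum_yU_{yb}\,\partial/\partial U_{ya}$. Taking components on the register $A$ and using Eq. (A1), we obtain
$$(J_Ah)_a=-d\,h_a+\sum_{b,y,y'}\overline U_{y'b}U_{yb}\frac{\partial g_{y'}}{\partial U_{ya}}=-d\,h_a+\sum_y\frac{\partial g_y}{\partial U_{ya}} .$$
Thus $(J_A+d)h$ is a polynomial. It is also orthogonal to every polynomial $p$, since $\langle p,(J_A+d)h\rangle=\langle(J_A+d)p,h\rangle=0$. It therefore vanishes. ∎

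**Lemma 2.** *Let $A$ and $B$ be distinct $d$-dimensional registers. If $U_A\Xi$ is a polynomial of degree $n<d$, then*
$$\|Q_B\Xi\|\le\frac{\|\Xi\|}{d-n}.$$

**Proof.** The polynomials of degree $n$ are spanned by the functions $U\mapsto(\langle v|U^{\otimes n}\otimes I)|w\rangle$. On such a function, $J_B$ replaces $w$ by $\sum_{j=1}^nS_{jB}\,w$, where $S$ denotes a swap. Hence the eigenvalues of $J_B$ on these polynomials lie in $[-n,n]$, and we may define
$$g=U_A^\dagger(J_B+d)^{-1}U_A\Xi,\qquad \|g\|\le\frac{\|\Xi\|}{d-n}.$$
The product rule gives $U_A^\dagger J_BU_A=J_B+S_{AB}$, so
$$\Xi=(J_B+d)\,g+S_{AB}\,g .$$
By Lemma 1 and the symmetry of $J_B$, the first term is annihilated by $Q_B$. Therefore $\|Q_B\Xi\|\le\|g\|$. ∎

Now consider a circuit with forward uses, acting on a fixed input. Its states are a constant unit vector $\psi_0$ and
$$\psi_{t+1}=V_{t+1}U_A\psi_t ,\qquad t=0,\dots,N-1.$$
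Each $\psi_t$ is a polynomial of degree $t$, with $|\psi_t(U)|=1$ for every $U$.

Equation (C1) gives $\|PU_A\Xi\|^2=\|P\Xi\|^2+\|Q_A\Xi\|^2$ for every $\Xi$. The isometries $V_t$ commute with $P$. Hence, for every square-integrable $g$, scalar or vector valued,
$$\|P(g\otimes\psi_t)\|^2=\|Pg\|^2+\sum_{s=0}^{t-1}\|Q(g\otimes\psi_s)\|^2 ,\tag{C2}$$
where $Q$ refers to the query register of $\psi_s$.

**Lemma 3.** *If $3N<d$ and $f$ is a square-integrable scalar function of charge $-1$, then*
$$\|P(f\psi_N)\|^2\le\frac N{d-3N}\,\|f\|^2 .$$

**Proof.** Put $\theta=1/(d-2N)$. Fix $t<N$ and let $h=Q_A(f\psi_t)$. Then $Ph=0$, and $U_Ah$ is a polynomial of degree $t$.

For $s\le t$, consider $h\otimes\psi_s$. Call $A$ the query register of the first factor and $B$ that of the second. Since $U_A(h\otimes\psi_s)$ is a polynomial of degree less than $2N$, Lemma 2 gives
$$\|Q_B(h\otimes\psi_s)\|\le\theta\|h\| .\tag{C3}$$
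Let $\Xi=h\otimes\psi_t$. Equations (C2) and (C3) imply $\|P\Xi\|^2\le t\theta^2\|h\|^2$.

Let $\Xi'=\psi_t\otimes h$ be obtained by swapping the two factors. Since $U_B\Xi'$ is a polynomial, $\Xi'=(P+Q_B)\Xi'$. Moreover, $\|P\Xi'\|=\|P\Xi\|$. It follows that
$$\mathbb E\,|\langle h|\psi_t\rangle|^2=\langle\Xi,\Xi'\rangle=\langle P\Xi,P\Xi'\rangle+\langle Q_B\Xi,\Xi'\rangle\le(t\theta^2+\theta)\|h\|^2 .$$
On the other hand, $\|h\|^2=\langle h,f\psi_t\rangle=\mathbb E[f\,\langle h|\psi_t\rangle]$. The Cauchy–Schwarz inequality now yields
$$\|Q_A(f\psi_t)\|^2=\|h\|^2\le(\theta+t\theta^2)\|f\|^2 .$$

Finally, apply Eq. (C2) with $g=f$. Since $Pf=0$,
$$\|P(f\psi_N)\|^2\le N\theta(1+N\theta)\|f\|^2=\frac{N(d-N)}{(d-2N)^2}\|f\|^2\le\frac N{d-3N}\|f\|^2.\qquad∎$$

The vector $a_1$ in Eq. (3) need not be a polynomial, because of the factor $U_T^\dagger$. It is, however, close to one.

**Lemma 4.** *For a network with $N\le d$ forward uses, $\|a_1-Pa_1\|\le\sqrt{3N}/d$.*

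**Proof.** Let $\xi=U_T^\dagger\langle1|W_U|\Phi,1\rangle$ and $h=Q_T\xi$. Then $\|h\|\le1$ and $\xi=P\xi+h$. By Lemma 1,
$$a_1-Pa_1=\langle\Phi|h=-\frac1d\langle\Phi|J_Th=-d^{-3/2}\sum_{a,b}D_{ba}h_{ba},$$
where $h_{ba}$ is the component with target index $b$ and reference index $a$.

All components of $h$ lie in the span of the matrix elements of $U^{\otimes N}\otimes\overline U$, a space invariant under the $D_{ba}$. The weights of this representation satisfy $\sum\lambda_i^2\le N^2+1$ and $\sum|\lambda_i|\le N+1$. By Eq. (A2), on this space
$$\sum_{a,b}D_{ba}D_{ba}^\dagger=\Delta\le N^2+1+(N+1)(d-1)\le3Nd .$$
Hence $\|\sum_{a,b}D_{ba}h_{ba}\|^2\le3Nd\,\|h\|^2$, which proves the claim. ∎

**Proof of Theorem 1.** Take $\psi_N=W_U|\Phi,0\rangle$, with $W_U$ as in Eq. (2). Then $a_0$ is the image of $\psi_N$ under a fixed contraction. The function $f=\overline c$ has charge $-1$. By Lemmas 3 and 4,
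$$\|c\|^2=\langle a_1,fa_0\rangle=\langle Pa_1,P(fa_0)\rangle+\langle a_1-Pa_1,fa_0\rangle\le\Big(\sqrt{\frac N{d-3N}}+\frac{\sqrt{3N}}d\Big)\|c\| .$$
This implies Eq. (8). Proposition 1 gives $2F-1\le\|c\|$ for every convention. ∎

## Appendix D. Proof of Proposition 4

We use the following case of singular value transformation [21, Corollary 18]. Let $p$ be a real odd polynomial of degree at most $2N-1$, with $|p|\le1$ on $[-1,1]$. Then there are a fixed unit vector $e$ and a unitary circuit $\mathcal A_U$ such that
$$\langle e|\mathcal A_U|e\rangle=p(|z|)\,z/|z| .$$
The circuit consists of fixed gates and $2N-1$ uncontrolled uses, in the order $U,U^\dagger,\dots,U$. Polynomials of lower degree are covered by padding with cancelling pairs.

Split $\mathcal A_U=\mathcal A_U''\mathcal A_U'$, where $\mathcal A_U'$ contains the first $N$ uses. Set $b_0=\mathcal A_U'e$ and $b_1=(\mathcal A_U'')^\dagger e$. The circuit for $b_0$ has $N$ slots of types $U,U^\dagger,\dots$, and that for $b_1$ has $N-1$ slots of types $U^\dagger,U,\dots$. Proposition 2 therefore gives a causal network with coherence $c=p(|z|)z/|z|$. It remains to choose $p$. Write $|z|=\sin\vartheta$, with $\vartheta\in[0,\pi/2]$.

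**Small error.** Let $\tau\in[-\pi,\pi]$ be independent of $U$, with the Fejér–Korovkin density, proportional to
$$\Big|\sum_{j=0}^{2N}\beta_je^{ij\tau}\Big|^2,\qquad\beta_j=\sin\frac{(j+1)\pi}{2N+2}.$$
The identity $\beta_{j-1}+\beta_{j+1}=2\beta_j\cos\frac\pi{2N+2}$ gives $\mathbb E\cos\tau=\cos\frac\pi{2N+2}$.

Define $p(\sin\vartheta)=\mathbb E_\tau\,\mathrm{sign}\sin(\vartheta-\tau)$. The right-hand side is a combination of the functions $\sin j\vartheta$ with odd $j\le2N-1$. Thus $p$ is an odd polynomial of the required degree, and $|p|\le1$. The sign equals $1$ whenever $|\tau|<\vartheta$. With the standard convention, therefore,
$$1-F=\tfrac12\,\mathbb E[1-p(|z|)]\le\Pr[\vartheta\le|\tau|].$$

For fixed $|\tau|\le\pi/2$, the last probability is at most $d\sin^2\tau\le2d(1-\cos\tau)$. For larger $|\tau|$, the bound $2d(1-\cos\tau)$ is trivial. Hence
$$1-F\le2d\Big(1-\cos\frac\pi{2N+2}\Big)\le\frac{\pi^2d}{4(N+1)^2}.$$

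**Few uses.** Suppose $2N-1\le\sqrt d$. Take $p(\sin\vartheta)=\sin((2N-1)\vartheta)$ and $\varphi=c/|c|$. The event $\frac1{4d}\le|z|^2\le\frac1d$ has probability
$$\Big(1-\frac1{4d}\Big)^{d-1}-\Big(1-\frac1d\Big)^{d-1}\ge\frac34-\frac12 .$$
On this event $(2N-1)\vartheta\le\pi/2$, so $|c|\ge\frac2\pi(2N-1)\vartheta\ge\frac{2N-1}{\pi\sqrt d}$. The claim follows from $F=(1+\mathbb E|c|)/2$. ∎

## Appendix E. Proof of Theorem 2

For a smooth function $c$, define the matrix $G(U)$ by $D_Xc(U)=\mathrm{Tr}[G(U)X]$. If $c$ has charge $1$, then $\mathrm{Tr}\,G=c$.

**Lemma 5.** *The coherence of any $N$-slot network satisfies $\|G(U)\|_2\le2N+1$.*

**Proof.** Every contraction is a convex combination of unitaries. Hence the map (1) has norm at most $\|X\|_\infty$ when one argument is a matrix $X$ and the others are unitary. By Eq. (A1) and the product rule, both $D_XW_U$ and $D_X(W_U^\dagger)=-(D_{X^\dagger}W_U)^\dagger$ have norm at most $N\|X\|_\infty$, for all slot types. Since
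$$c=\langle\Phi,1|\,W_U^\dagger\,U_T\,\big(|\Phi,1\rangle\langle\Phi,0|\otimes I_E\big)\,W_U\,|\Phi,0\rangle ,$$
we obtain $|D_Xc|\le(2N+1)\|X\|_\infty\le(2N+1)\|X\|_2$. ∎

**Lemma 6.** *Let $c:\mathsf U(d)\to\mathbb C$ be smooth and of charge $1$, with $|c|\le1$ and $\|G\|_2\le L$ everywhere. Set $\Lambda^2=1+4L^2/(3d)$. Then*
$$\mathbb E\,(1-|c|^2)\ge\frac1{100\,\Lambda^2}.$$

**Proof.** Write $v=1-|c|^2$ and $\delta=\mathbb E\,v$.

*Step 1: random directions.* Let $K$ be a random Hermitian matrix with $\|K\|_\infty\le1$, whose distribution is invariant under unitary conjugation. Let $K_0$ and $G_0$ be the traceless parts of $K$ and $G$. Conjugation acts irreducibly on traceless matrices, so for fixed $U$
$$\mathbb E_K|\mathrm{Tr}\,GK|^2=\frac{|c|^2\,\mathbb E(\mathrm{Tr}K)^2}{d^2}+\frac{\|G_0\|_2^2\;\mathbb E\|K_0\|_2^2}{d^2-1}\le1+\frac{L^2d}{d^2-1}\le\Lambda^2 .\tag{E1}$$

*Step 2: a random cylinder.* Fix a projector $\Pi$ of rank $k=\lfloor d/2\rfloor$. Let $Y,Z,e^{iH},e^{iH'}$ be independent Haar unitaries, where $H$ and $H'$ are Hermitian with spectra in $(-\pi,\pi]$. Define
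$$\gamma(s,t)=Y\,e^{isH}e^{it\Pi}e^{isH'}Z,\qquad s\in[0,1],\quad t\in[0,2\pi].$$
The closed loops $\gamma(0,\cdot)$ and $\gamma(1,\cdot)$ are independent and identically distributed.

At a fixed point $(s,t)$, write $\partial_s\gamma=i\gamma K_s$ and $\partial_t\gamma=i\gamma K_t$. The Hermitian matrices $K_s,K_t$ do not depend on $Y$. Thus $\gamma(s,t)$ is Haar distributed and independent of them. Because of $Z$, their distributions are invariant under conjugation. Moreover, $\|K_s\|_\infty\le2\pi$, and $K_t$ is a projector of rank $k$.

From now on, regard $c$ and $v$ as functions on the cylinder. Equation (E1) and the Cauchy–Schwarz inequality, applied conditionally on $\gamma(s,t)$, give
$$\mathbb E\big[v\,|\partial_tc|\big]\le\Lambda\delta,\qquad\mathbb E\big[v\,|\partial_sc|\,|\partial_tc|\big]\le2\pi\Lambda^2\delta .\tag{E2}$$
Since $\mathbb E K_t=(k/d)I$, we also have
$$\mathbb E[\partial_tc\mid\gamma(s,t)]=i\,(k/d)\,c .\tag{E3}$$

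*Step 3: a smoothed winding angle.* On the plane $w=re^{i\alpha}$, consider the smooth one-form
$$\eta=(2-|w|^2)\,\mathrm{Im}(\overline w\,\mathrm dw)=\big(1-(1-r^2)^2\big)\,\mathrm d\alpha .$$
Its exterior derivative is $4(1-r^2)$ times the area form. Let $\Theta_s$ be the integral of $\eta$ along the loop $t\mapsto c(\gamma(s,t))$. Equation (E3) gives $\mathbb E\,\Theta_0=2\pi(k/d)(1-\mathbb E v^2)$. Therefore
$$|\mathbb E\,\Theta_0-2\pi k/d|\le\pi\delta .\tag{E4}$$

*Step 4: the angle is concentrated.* Stokes' theorem on the cylinder gives
$$|\Theta_1-\Theta_0|\le\int_0^1\!\!\int_0^{2\pi}4v\,|\partial_sc|\,|\partial_tc|\;\mathrm dt\,\mathrm ds .$$
The variables $\Theta_0$ and $\Theta_1$ are independent and identically distributed. By Eq. (E2),
$$\mathbb E|\Theta_0-\mathbb E\,\Theta_0|\le\mathbb E|\Theta_0-\Theta_1|\le16\pi^2\Lambda^2\delta .\tag{E5}$$

*Step 5: the angle is nearly a multiple of $2\pi$.* On the loop $s=0$, let $\Theta(t)$ be the integral of $\eta$ up to time $t$, and set
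$$y(t)=\tfrac12(3-|c|^2)\,c\;e^{-i\Theta(t)} .$$
Where $c=re^{i\alpha}\ne0$, the modulus $|y|=(3r-r^3)/2$ has derivative $\frac32v\dot r$, and the phase of $y$ has derivative $v^2\dot\alpha$. Since $|y|\le\frac32r$ and $0\le v\le1$, we obtain
$$|\dot y|\le\tfrac32\,v\,|\partial_tc| .$$
Direct differentiation shows that this also holds where $c=0$.

Now $y(2\pi)=y(0)e^{-i\Theta_0}$, and $|y|\ge r^2=1-v$. Therefore
$$|e^{i\Theta_0}-1|\le|y(2\pi)-y(0)|+2\,v|_{t=0}\le\frac32\int_0^{2\pi}v\,|\partial_tc|\,\mathrm dt+2\,v|_{t=0}.$$
Taking expectations and using Eq. (E2), we find
$$\mathbb E|e^{i\Theta_0}-1|\le(3\pi\Lambda+2)\,\delta .\tag{E6}$$

*Step 6: conclusion.* Since $1/3\le k/d\le1/2$, we have $|e^{2\pi ik/d}-1|\ge\sqrt3$. The triangle inequality and Eqs. (E4)–(E6) give
$$\sqrt3\le\big(\pi+16\pi^2\Lambda^2+3\pi\Lambda+2\big)\,\delta\le173\,\Lambda^2\delta ,$$
where we used $\Lambda\ge1$. Hence $\delta\ge1/(100\Lambda^2)$. ∎

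**Proof of Theorem 2.** Let $c$ be the coherence of any network with $N$ slots. Since $\mathbb E\,c=0$, Eq. (A2) and Lemma 5 give
$$d\,\|c\|^2\le\langle c,\Delta c\rangle=\mathbb E\|G\|_2^2\le(2N+1)^2 .$$
Together with Proposition 1, this proves the first bound in Eq. (11).

For the second, apply Lemma 6 with $L=2N+1\le3N$, so that $\Lambda^2\le1+12N^2/d$. For every convention,
$$1-F\ge\tfrac12\,\mathbb E(1-|c|)\ge\tfrac14\,\mathbb E(1-|c|^2)\ge\frac d{400\,(d+12N^2)} .\qquad∎$$
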